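# Solution Paths of Time-varying Markov Random Fields in the Tolerance Parameter: A Superpolynomial Lower Bound and a Polynomial Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fattahi and Gómez estimate a time-varying Markov random field (MRF) over $T$ time steps by minimizing an $\ell_0$ penalty of weight $\gamma$ plus a temporal $\ell_q$ penalty, within distance $\lambda$ of an approximate backward mapping. For fixed $\lambda$, they find the best estimate at every sparsity level in $O(T^3)$ time per coordinate and deduce the solution for every $\gamma$. They ask whether $\lambda$ can be treated parametrically as well. We show that the answer depends on how sparsity is imposed. For every real $q>1$, we construct an instance with one coordinate in which the best estimate at a *fixed sparsity level* passes through $T^{\Omega(\log\log T)}$ supports as $\lambda$ varies. For $q\in\{0,1\}$, polynomially many supports suffice. In contrast, for every fixed integer $q\ge0$, the *penalized* problem has a joint solution path in $(\gamma,\lambda)$ of polynomial size. This path can be computed with polynomially many arithmetic operations and root extractions.

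## 1. Introduction

Time-varying MRFs describe networks whose dependencies evolve, such as gene regulatory and financial networks. Their estimators come with tuning parameters, which are usually chosen by cross-validation. A short, exact description of the estimator as a function of these parameters removes the need for a grid. It is therefore useful to know when such a description exists.

### 1.1 Parametric inference

Fattahi and Gómez [1] proposed the estimator

$$
\min_{\theta_0,\dots,\theta_T\in\mathbb R^p}\ \gamma\sum_{t=0}^T\|\theta_t\|_0+(1-\gamma)\sum_{t=1}^T\|\theta_t-\theta_{t-1}\|_q^q
\quad\text{s.t.}\quad \|\theta_t-y_t\|_\infty\le\lambda_t\ \ \forall t, \tag{ProxGL}
$$

where $y_t$ is an approximate backward mapping computed from the data. We take a common tolerance $\lambda_t=\lambda$, as their experiments do.

Their algorithm returns the solutions for all $\gamma$ in $O(pT^3)$ time. It does so by solving a cardinality-constrained problem for each coordinate and each sparsity level. The tolerance, which controls their error bound, stays fixed. The first open problem in [1] is whether ProxGL can be solved parametrically in both $\gamma$ and $\lambda$.

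### 1.2 Our contributions

- **A superpolynomial lower bound.** For every real $q>1$, the cardinality-constrained problem can have $T^{\Omega(\log\log T)}$ different optimal supports as $\lambda$ varies (Theorem 1). Thus the guarantee of [1] for all sparsity levels cannot be extended to a polynomial-size list covering all $\lambda$.
- **Limits of the lower bound.** The same path has polynomial size for $q\in\{0,1\}$, and size $T^{O(\log T)}$ for every fixed integer $q\geq2$ (Proposition 1).
- **A polynomial path for the penalized problem.** For every fixed integer $q\ge 0$, the open problem of [1] has a positive answer (Theorem 2). The exponent is large, and we make no claim of practical efficiency.

In particular, for smoothly-changing MRFs with $q=2$, the one-parameter constrained path can be superpolynomially larger than the entire two-parameter penalized path.

**Notations.** We write $[N]=\{1,\dots,N\}$. Intervals of times or indices contain only integers. For a set $S$ of integers, $S_{\le x}$ and $S_{\ge x}$ are its parts on either side of $x$. We use $0^0=0$. Implied constants may depend on $q$.

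## 2. Problem Formulation

ProxGL separates over coordinates, so we take $p=1$. For $\lambda>0$, let

$$\ell_t=y_t-\lambda,\qquad u_t=y_t+\lambda,\qquad E(\theta)=\sum_{t=1}^T|\theta_t-\theta_{t-1}|^q .$$

We call $E$ the *energy*. The case $\gamma=1$ is trivial, so put $\bar\gamma=\gamma/(1-\gamma)$. The two problems solved in [1] are

$$\min\{E(\theta)+\bar\gamma\|\theta\|_0:\ \ell\le\theta\le u\}, \tag{Pen}$$

$$\min\{E(\theta):\ \|\theta\|_0\le k,\ \ell\le\theta\le u\}. \tag{Card}$$

A time $t$ is *positive* if $\ell_t>0$, *negative* if $u_t<0$, and *free* otherwise. A *pattern* is a set $S$ of free times. Let $E_\lambda(S)$ be the least energy of a vector in $[\ell,u]$ that vanishes on $S$. Then (Pen) amounts to minimizing $E_\lambda(S)-\bar\gamma|S|$, and (Card) to minimizing $E_\lambda(S)$ subject to $|S|\ge T+1-k$.

The *size* of a solution path is the least number of patterns needed to include an optimal one for every parameter value at which the problem is feasible.

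### 2.1 Solutions for a fixed pattern

To *pin* a time is to replace both of its bounds by one feasible value. The first lemma is the standard description of a taut string; see, e.g., [2].

**Lemma 1.** *Let $q\ge1$, and let $\theta$ satisfy bounds $\ell'\le\theta\le u'$ on a range of times $[a,b]$. Put $d_t=\theta_t-\theta_{t-1}$ for $a<t\le b$, and $d_a=d_{b+1}=0$. Suppose that for every $t$,*

$$d_{t+1}<d_t\ \Rightarrow\ \theta_t=\ell'_t,\qquad d_{t+1}>d_t\ \Rightarrow\ \theta_t=u'_t. \tag{1}$$

*Then $\theta$ minimizes the energy within these bounds. For $q>1$, condition (1) is also necessary, and all minimizers have the same increments.*

*Proof.* For $q>1$, we have $\partial E/\partial\theta_t=\psi(d_t)-\psi(d_{t+1})$, where $\psi$ is the strictly increasing derivative of $|\cdot|^q$. So (1) is the first-order optimality condition. The increments are unique by strict convexity. For $q=1$, let $q\downarrow1$. ∎

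Consider the points $(t,\ell_t)$, $(t,0)$, $(t,u_t)$ for $0\le t\le T$. The slope between two of them at different times is an affine function of $\lambda$, and the zero function is one of these slopes. Cut $(0,\infty)$ wherever two distinct slope functions agree. We call the cut points and the open intervals between them *basic intervals*. There are $O(T^4)$ of them. On each one, the order of the slopes is fixed, ties included. Hence so is the order of the numbers $\ell_t,u_t,0$.

**Lemma 2.** *Let $q\ge0$ be an integer and $J$ a basic interval. Take a range of times and pin some of its times at $0$, $\ell_t$ or $u_t$. On $J$, the least energy is a polynomial in $\lambda$ of degree at most $q$, and it is attained by a vector that is affine in $\lambda$. For $q=1$, this polynomial has an integer slope in $[-2T,2T]$.*

*Proof.* Let $q\ge1$. At one $\lambda\in J$, take a minimizer of the quadratic energy, translated if necessary so that it touches a bound. By (1), it is linear between consecutive contacts with the bounds, and constant beyond the extreme contacts.

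Keep these contacts and let $\lambda$ vary in $J$. Feasibility and (1) are comparisons between slopes, so they continue to hold. The vector therefore stays optimal for every $q\ge1$. Its increments are affine and have constant signs, so its energy is a polynomial of degree at most $q$. For $q=1$, the energy is a sum of at most $T$ differences of contact heights, each with an integer slope in $[-2,2]$.

For $q=0$, the least energy depends only on which blocks of consecutive boxes have a common point, and this is fixed on $J$. On each constant block we may use the largest lower bound. ∎

The polynomial and the vector in Lemma 2 are obtained in polynomial time by solving the problem at one value of $\lambda$.

## 3. Related Work

**Time-varying MRF.** The closest work is [1], which extends the fixed-parameter method of [3]. Related work solves quadratic problems with indicators on paths, trees and other structured graphs [4, 5, 6], and applies such algorithms to network inference [7]. We know of no earlier analysis of the path of ProxGL in $\lambda$.

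**Solution paths.** The lasso and the support vector machine can have exponentially long paths [8, 9]. These constructions use the freedom to choose a data matrix, whereas ProxGL has a fixed objective on a chain. The inclusion of the $\ell_0$-penalized path in the $\ell_0$-constrained path is discussed in [1, 10].

**Parametric shortest paths.** On a basic interval, both of our problems are parametric shortest path problems. With linear weights on $N$ vertices, these have $N^{\Theta(\log N)}$ breakpoints in the worst case. The upper bound is due to Gusfield [11], and the lower bound to Carstensen [12]; see also Mulmuley and Shah [13]. Gajjar and Radhakrishnan [14] extended the lower bound to planar graphs and the upper bound to polynomial weights. For (Pen), these results give only a quasi-polynomial bound, even with $\bar\gamma$ fixed.

Our Lemma 3 adapts the three-copy recursion of [12, 13, 14]. The new difficulty is that we can choose neither the graph nor its edge weights. Everything must be encoded in the single sequence $y$.

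**Submodularity.** The submodularity of indicator problems of this kind is known [15, 16], as is the monotonicity of minimizers in a uniform penalty [17]. Submodularity alone does not bound the length of a path, since parametric minimum cuts can have exponentially many breakpoints [12]. Our upper bound also uses the chain structure. Its depth reduction is in the spirit of Brent [18], and its count of crossings is in the spirit of Khovanskii's Rolle-type arguments [19].

## 4. Main Results

**Theorem 1 (Lower bound).** *There is a constant $c>0$ with the following property. For every real $q>1$ and all sufficiently large $T$, there exist $y\in\mathbb Q^{T+1}$, an integer $k$, and at least $T^{c\log\log T}$ values of $\lambda$ at which (Card) has a unique optimal solution. These solutions have pairwise different supports. Each $y_t$ and each of these values of $\lambda$ has $O(\log T\log\log T)$ bits.*

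So no polynomial-time algorithm can list the path of (Card), although each point on it is easy to compute.

**Proposition 1.** *For every $y$ and $k$, the path of (Card) in $\lambda$ has size $O(T^5)$ if $q\in\{0,1\}$, and size $T^{O(\log T)}$ if $q\ge2$ is a fixed integer.*

*Proof.* Fix one of the $O(T^4)$ basic intervals. For $q\le1$, Lemma 2 shows that the optimal value is a lower envelope of lines with $O(T)$ different slopes. So $O(T)$ patterns suffice on this interval.

For $q\ge2$, the value $E_\lambda(S)$ is a sum over the ranges into which $S$ cuts $[0,T]$. Thus (Card) is a shortest path problem in an acyclic graph whose $O(T^2)$ vertices record the last zero and the number of zeros so far. The weights are polynomials of degree at most $q$. By [14, Theorem 2], such a graph on $N$ vertices has a family of $N^{\log N+(\alpha(N)+O(1))^q}$ paths that contains a shortest path for every $\lambda$. Here $\alpha$ is the inverse Ackermann function. ∎

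An *arrangement of size $s$* consists of at most $s$ lines $\lambda=\text{const}$ and curves $\bar\gamma=R(\lambda)$, where each $R$ is a polynomial of degree at most $q$. Add a line $\lambda=\text{const}$ through every intersection of two curves. This divides the plane into $O(s^3)$ *cells*, including those of dimension zero and one.

**Theorem 2 (Efficient algorithm).** *Fix an integer $q\ge0$. For every $y$, there is an arrangement of size $T^{O(1)}$ such that, on each cell in the parameter domain, one pattern is optimal for (Pen) and an optimal solution is affine in $\lambda$. The arrangement and the solutions can be computed with $T^{O(1)}$ arithmetic operations, comparisons, and extractions of real roots of polynomials of degree at most $q$.*

Applied to each coordinate, Theorem 2 solves ProxGL for all $(\gamma,\lambda)$ in $pT^{O(1)}$ operations. Its proof uses only that the bounds $\ell_t<u_t$ are affine in $\lambda$. It therefore also covers $\lambda_t=c_t\lambda$ with fixed $c_t>0$.

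We prove Theorem 1 in §5 and Theorem 2 in §6.

## 5. Lower Bound

Fix $q>1$ and an integer $m$ that is sufficiently large in terms of $q$. Put

$$L=3^m,\qquad n=2^L,\qquad X=n^6 .$$

We obtain $n^m$ supports using at most $n^{10}$ time steps. The instance consists of $L$ layers of valleys, and zeros are possible only at the bottoms of the valleys. The cardinality constraint forces an optimal solution to descend into exactly one valley per layer. The straight segments between these valleys then simulate the problem that we describe first.

### 5.1 A layered problem

A *configuration* assigns a value $z_i\in\{0,\dots,B_i\}$ to each layer $i$, where $B_i\le mn$. We consider objectives of the form

$$
G(z;\xi)=\sum_i\big(\alpha_i(z_i)+\beta_iz_i\xi\big)+\sum_i\kappa_i(z_{i+1}-z_i)^2\Big(1+(-1)^i\,\frac{z_i+z_{i+1}}{X}\Big), \tag{2}
$$

with $\kappa_i>0$. The second sum runs over the *links* between consecutive layers. Its cubic terms are imposed by the geometry of §5.2. They are small, but they would overwhelm the finer scales of the recursion, so we make them cancel exactly.

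**Lemma 3.** *There are an objective (2) on layers $1,\dots,L$, with $B_1=B_L=0$, and $n^m$ values $\xi\in[0,n]$ with the following properties. At each of these values, one configuration is better than all others by at least $1$. These $n^m$ configurations are distinct. All coefficients are at most $n^{O(m)}$ in absolute value.*

*Proof.* For $r\in\{0,\dots,n-1\}^m$, put $\xi_j=\sum_{i=j}^m r_i(10n)^{j-i}$, so that $\xi_{m+1}=0$. For $j\le m$,

$$0\le\xi_j-r_j\le\tfrac1{10},\qquad \xi_{j+1}=10n(\xi_j-r_j).$$

The required values are $\xi=\xi_1$. We prove the following claim by induction on $j$.

*Claim.* Let $0\le j\le m$, $0\le B\le(m-j)n$, $c\in\mathbb R$ and $K\ge1$. On any $3^j$ consecutive layers there is an objective (2), with first and last ranges $\{0,\dots,B\}$, that satisfies the following. For every $r$ and every $z\in\{0,\dots,B\}$, there is a configuration $\pi(r,z)$ that starts and ends with $z$, such that:

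1. $G(\pi(r,z);\xi_1)=C(r)+cz\xi_{j+1}$, where $C(r)$ does not depend on $z$;
2. every other configuration starting with $z$ costs at least $K$ more at $\xi_1$;
3. $\pi(r,z)$ determines $r_1,\dots,r_j$.

For $j=0$, take one layer with cost $cz\xi$.

For $j\ge1$, put $\kappa=2K+10n|c|(mn)^2$. Concatenate three blocks given by the claim for $j-1$, with $(B,c)$ replaced by

$$(B,\ 2\kappa+10nc),\qquad(B+n,\ -4\kappa),\qquad(B,\ 2\kappa),$$

and with a margin $K'$ chosen below. Join them by two links of weight $\kappa$. Since $3^{j-1}$ is odd, these links have opposite signs $(-1)^i$. Let $z,z',z''$ be the first values in the three blocks, and add the unary costs $5nc\,z^2$ and $-5nc\,z'^2$.

Suppose first that each block follows its configuration $\pi$. Up to a term depending only on $r$, the total cost is

$$
\begin{aligned}
&\kappa\big[(z'-z-\xi_j)^2+(z'-z''-\xi_j)^2\big]\\
&\quad\pm\frac{\kappa}{X}\big[(z'-z)^2(z+z')-(z'-z'')^2(z'+z'')\big]+10nc\,z\xi_j+5nc\,(z^2-z'^2).
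\end{aligned}
$$

Define $\pi(r,z)$ by $z'=z+r_j$ and $z''=z$. The second bracket then vanishes, and the part of the cost that depends on $z$ is $10nc\,z(\xi_j-r_j)=cz\xi_{j+1}$. This gives properties 1 and 3.

Any other pair $(z',z'')$ increases the first bracket by at least $0.9^2-0.1^2=0.8$. The cubic term is at most $2\kappa(mn)^3/X\le0.1\kappa$ in absolute value. The last term changes by at most $5n|c|(mn)^2$. So the cost increases by at least $0.7\kappa-5n|c|(mn)^2\ge K$.

It remains to exclude configurations in which some block does not follow $\pi$. Consider the sum of the two new links, the two new unary costs, and the three linear terms supplied by property 1 of the blocks. Over all $r$ and all configurations, its absolute value is at most some $R\le(K+|c|)n^{O(1)}$. Taking $K'=K+2R$ gives property 2 and proves the claim.

Apply the claim with $j=m$, $B=0$, $c=0$ and $K=1$. Each level of the recursion multiplies $K+|c|$ by at most $n^{O(1)}$, which bounds the coefficients. ∎

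### 5.2 The instance

Fix the objective of Lemma 3, and put

$$W=Ln,\qquad W_i=W+2^{i-1},\qquad P=n^3,\qquad \omega_i=4P+W_i-1,\qquad\Delta=5P,\qquad w=\Delta(mn+1).$$

**Times.** Let $t_1=0$ and $t_{i+1}=t_i+\omega_i+\Delta X$. For each layer $i$ and each $0\le z\le B_i$, the *valley* $v=(i,z)$ has:

- an *entry* at time $e_v=t_i-(-1)^i\Delta z$;
- two *shoulders* at times $e_v+P$ and $e_v+2P$;
- a *basin* of $W_i$ consecutive times, starting at $e_v+3P$;
- an *exit* at time $o_v=e_v+\omega_i$, which is $P$ steps after the basin ends.

Entries and exits are called *peaks*. Since $\omega_i<\Delta$, the valleys of layer $i$ are disjoint and lie within distance $w$ of $t_i$. For large $m$, consecutive layers are at least $\Delta X-2w\ge w^2+1$ apart, and all valleys lie in $[0,n^{10}]$. Let $n^{10}\le T<n^{30}$, and set

$$Z=\sum_{i=1}^LW_i,\qquad k=T+1-Z.$$

Thus (Card) requires at least $Z$ zeros.

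**Heights.** Put $\kappa_0=\kappa_L=0$. Define $\Pi_0=0$ and

$$\Pi_i(t)=\Pi_{i-1}(t)+\big(\sqrt{\kappa_i}-\sqrt{\kappa_{i-1}}\big)\big((t-t_i)^2-w^2\big),\qquad 1\le i\le L. \tag{3}$$

The coefficient of $t^2$ in $\Pi_i$ is $\sqrt{\kappa_i}$. For a small $\eta>0$, let

$$\varepsilon=\tfrac{q(q-1)}2\,\Delta^3X\,\eta^{q+2},\qquad\delta=\varepsilon/\eta,$$

and assign heights as follows.

| Time $t$ | Height $h_t$ |
|---|---|
| entry in layer $i$ | $6+\eta t+\eta^2\Pi_{i-1}(t)$ |
| exit in layer $i$ | $6+\eta t+\eta^2\Pi_i(t)$ |
| first shoulder of $v$ | $b_v$ (see Lemma 5) |
| second shoulder of $v$ | $a_v$ (see Lemma 5) |
| time in a basin | $-1$ |
| any other time | $1/P$ |

Set $y_t=h_t+5$, and consider $\lambda=5+\delta\xi$ with $\xi\in[0,n]$. Then $\ell_t=h_t-\delta\xi$ and $u_t\ge9$. For small $\eta$, the free times are exactly those in the basins.

In the estimates below, $O(\cdot)$ and $o(\cdot)$ refer to $\eta\to0$ with $q$ and $m$ fixed, uniformly in $\xi$.

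A *chord* is the segment from $(o,\ell_o)$ to $(e,\ell_e)$, where $o$ is the exit of a valley $(i,z)$ and $e$ is the entry of a valley $(i+1,z')$.

**Lemma 4.** *For small $\eta$, every chord satisfies the bounds on $[o,e]$. Its energy does not depend on $\xi$ and equals*

$$\varphi^+_i(z)+\varphi^-_{i+1}(z')+\varepsilon\kappa_i(z'-z)^2\Big(1+(-1)^i\frac{z+z'}X\Big)+O(\eta^{q+3}),$$

*for functions $\varphi^\pm$ of order $O(\eta^q)$.*

*Proof.* The chord has height $6+o(1)$, and the shoulders chosen in Lemma 5 have height at most $5.25$. So only the peaks between $o$ and $e$ need checking. Subtract $6+\eta t-\delta\xi$ and divide by $\eta^2$. Both endpoints then lie on $\Pi_i$. At an integer time $t\in(o,e)$, the chord exceeds $\Pi_i$ by

$$\sqrt{\kappa_i}\,(t-o)(e-t)\ge\sqrt{\kappa_i}\,(e-o-1)\ge\sqrt{\kappa_i}\,w^2 .$$

An intermediate peak lies on $\Pi_i$, or on $\Pi_{i-1}$ with $|t-t_i|\le w$, or on $\Pi_{i+1}$ with $|t-t_{i+1}|\le w$. By (3), it exceeds $\Pi_i$ by at most $\sqrt{\kappa_i}\,w^2$ in each case. So the chord is feasible.

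Let $d=e-o$ and $g=(\Pi_i(e)-\Pi_i(o))/d$, and let $g_0$ be the value of $g$ at $z=z'=0$. Then

$$d=\Delta\big(X+(-1)^i(z+z')\big),\qquad g-g_0=(-1)^i\sqrt{\kappa_i}\,\Delta\,(z'-z).$$

The energy of the chord is

$$d\eta^q(1+\eta g)^q=\eta^qd+q\eta^{q+1}dg+\tfrac{q(q-1)}2\eta^{q+2}\big[d(g-g_0)^2+2g_0\,dg-g_0^2\,d\big]+O(\eta^{q+3}).$$

Each of $d=e-o$ and $dg=\Pi_i(e)-\Pi_i(o)$ is a function of $z$ plus a function of $z'$. Their contributions define $\varphi_i^+$ and $\varphi_{i+1}^-$. The term containing $d(g-g_0)^2$ is the stated link cost. ∎

Put $\varphi^-_1=\varphi^+_L=0$. The *descent* into a valley $v$ is the piecewise linear sequence that equals $\ell_t$ at the two peaks and the two shoulders, and vanishes on the basin. Its energy is

$$c_v(\xi)=P^{1-q}\big[(h_{e_v}-b_v)^q+(b_v-a_v)^q+(a_v-\delta\xi)^q+(h_{o_v}-\delta\xi)^q\big].$$

The two shoulders let us prescribe both the value and the derivative of $c_v$. Let

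$$\mu=P^{1-q}(1+2^q+3^q+6^q)/W,\qquad C_0=qP^{1-q}(3^{q-1}+6^{q-1}).$$

**Lemma 5.** *For small $\eta$, there are $a_v=3+o(1)$ and $b_v\in[4.75,5.25]$ such that every valley $v=(i,z)$ satisfies*

$$c_v(\xi)=\mu W_i-C_0\delta\xi-\varphi_i^+(z)-\varphi_i^-(z)+\varepsilon\big(\alpha_i(z)+\beta_iz\xi\big)+O(\eta^{q+3}).$$

*Proof.* Define $a_v$ by

$$qP^{1-q}\big(a_v^{q-1}+h_{o_v}^{q-1}\big)=C_0-\eta\beta_iz.$$

Since $q>1$ and $h_{o_v}\to6$, we have $a_v\to3$. Taylor's formula gives

$$c_v(\xi)=c_v(0)-C_0\delta\xi+\varepsilon\beta_iz\xi+O(\delta^2),$$

and $\delta^2=O(\eta^{2q+2})=O(\eta^{q+3})$.

It remains to choose $b=b_v$ so that $c_v(0)=\mu W_i-\varphi_i^+(z)-\varphi_i^-(z)+\varepsilon\alpha_i(z)$. As $\eta\to0$, this equation converges uniformly to

$$(6-b)^q+(b-3)^q=1+2^q+(1+2^q+3^q+6^q)\,2^{i-1}/W .$$

The left side is strictly increasing on $[4.75,5.25]$ and equals $1+2^q$ at $b=5$. Also, $2^{i-1}/W\le1/(2L)$. For large $m$ and small $\eta$, the intermediate value theorem provides $b_v$. ∎

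For a configuration $z$, let $\theta^z$ consist of the descents into the valleys $(i,z_i)$, joined by chords and continued as a constant after the last exit. It is feasible by Lemma 4, and because its nonzero entries exceed $2/P$.

Outside the chosen basins, $\theta^z$ bends only at peaks and shoulders. There it touches the lower bound and its slope decreases. Indeed, the chords have slope $o(1)$, and the three drops of a descent are positive and increasing. By Lemma 1, $\theta^z$ is the unique energy minimizer for its pattern. Lemmas 4 and 5 give

$$E(\theta^z)=\mu Z-LC_0\delta\xi+\varepsilon\,G(z;\xi)+O(\eta^{q+3}). \tag{4}$$

### 5.3 One valley per layer

**Lemma 6.** *Let $\theta$ be feasible for (Card). Either its zeros are exactly those of some $\theta^z$, or $E(\theta)\ge\mu(Z+\frac12)-o(1)$.*

*Proof.* Suppose that a valley $v$ in layer $i$ contains $j\ge1$ zeros. Let $x_1,\dots,x_4$ be the values of $\theta$ at its entry, its two shoulders and its exit. By Jensen's inequality, a change of $x$ over $d$ steps costs at least $|x|^qd^{1-q}$. Hence the energy on $[e_v,o_v]$ is at least

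$$(P+W_i)^{1-q}\big[|x_1-x_2|^q+|x_2-x_3|^q+|x_3|^q+|x_4|^q\big].$$

If $j=W_i$, the factor improves to $P^{1-q}$. The bracket is convex. Its gradient at the lower bounds is nonnegative, because the drops there are positive and increasing. It is therefore minimized at the lower bounds.

Recall that $c_v(\xi)=\mu W_i+o(1)$. So a valley with $j=W_i$ has energy at least $\mu j-o(1)$. A valley with $0<j<W_i$ has energy at least

$$\mu W_i(1+W_i/P)^{1-q}-o(1)\ \ge\ \mu\big(W_i-(q-1)W_i^2/P\big)-o(1)\ \ge\ \mu\big(j+\tfrac12\big)-o(1),$$

since $(q-1)W_i^2/P\le\frac12$ for large $m$. Summing over the valleys proves the energy bound, unless $\theta$ has exactly $Z$ zeros and they form a union of basins.

In that case, let $N_i$ be the number of these basins in layer $i$. Then $\sum_iN_iW_i=LW+n-1$. Since $W<W_i\le W+n/2$ and $W=Ln$, this forces

$$\sum_iN_i=L,\qquad\sum_iN_i2^{i-1}=2^L-1.$$

If some $N_i\ge2$, merging two equal powers would write $2^L-1$ as a sum of fewer than $L$ powers of two. This is impossible, so every $N_i=1$. ∎

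**Proof of Theorem 1.** Take $\eta$ small, and let $\xi$ be one of the $n^m$ values in Lemma 3. The error in (4) is $o(\varepsilon)$, and $E(\theta^z)=\mu Z+o(1)$. By Lemmas 3 and 6, the pattern of the configuration minimizing $G(\cdot;\xi)$ is better than every other admissible pattern by at least $\varepsilon/2$. We obtain $n^m$ unique optimal solutions with different supports.

Given a large $T$, choose the largest $m$ with $n^{10}\le T$. Increasing $m$ by one cubes $n$, so $T<n^{30}$. Hence $n^m\ge T^{m/30}$, where $m\ge\log_3(\frac1{30}\log_2T)$.

Finally, we bound the number of bits. By Lemma 3 and (3), all constants in the estimates above are at most $n^{O(m)}$, and so is $1/\mu$. We may thus take both $\eta$ and $\varepsilon$ to be at least $n^{-O(m)}$. For every pattern, truncation gives a minimizer with entries in $[0,7]$. If the bounds move by a small amount $\rho$, raising this minimizer to the new lower bounds changes its energy by $O(T\rho)$. The same holds in the reverse direction. Rounding $y$ and the values of $\lambda$ to $O(m\log n)$ bits therefore preserves the free times and the unique optimal patterns. ∎

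## 6. Efficient Algorithm

We first solve an abstract problem on a chain (§6.1 and §6.2), and then reduce (Pen) to it (§6.3). Fix an integer $q\ge1$ and an interval $J$.

**Definition 1 (Chain function).** A function $F(S;\lambda)$ of $S\subseteq[N]$ and $\lambda\in J$ is a *chain function* if:

1. each $F(S;\cdot)$ is a polynomial of degree at most $q$;
2. each $F(\cdot;\lambda)$ is submodular;
3. $F(S)+F(U)=F(S_{\le x}\cup U_{\ge x})+F(U_{\le x}\cup S_{\ge x})$ whenever $x\in S\cap U$.

Write $\Phi(S)=F(S;\lambda)-\bar\gamma|S|$, where $\bar\gamma$ now ranges over $\mathbb R$.

**Proposition 2.** *For every chain function, there is an arrangement of size $N^{O(1)}$ such that the largest minimizer of $\Phi$ is constant on each cell over $J$. Given an oracle for the polynomials $F(S;\cdot)$, the arrangement and these minimizers can be computed in $N^{O(1)}$ operations.*

### 6.1 A recursion of logarithmic depth

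A *subproblem* is a triple $v=(a,A,b)$ with $0\le a\le b\le N+1$ and $A\subseteq(a,b)$. Its feasible sets are those $S\subseteq[N]$ with

$$S\supseteq[N]\setminus(a,b),\qquad S\cap(a,b)\subseteq A.$$

Let $V_v$ be the minimum of $\Phi$ over these sets. By submodularity, there is a largest minimizer $M_v$.

We use a standard monotonicity property [17]. Let $S$ be optimal at $\bar\gamma$ and $S'$ at $\bar\gamma'>\bar\gamma$. Replacing them by $S\cap S'$ and $S\cup S'$ decreases the sum of the two objectives by at least $(\bar\gamma'-\bar\gamma)|S\setminus S'|$. Hence $S\subseteq S'$. In particular, $M_v$ becomes the unique minimizer after any sufficiently small increase of $\bar\gamma$.

Suppose $A\ne\emptyset$. Delete its first and last $\lfloor|A|/3\rfloor$ elements, and call the remaining set $Y$. With $s=\min Y$ and $e=\max Y$, the *children* of $v$ are

$$v_1=(a,A\setminus Y,b),\quad v_2=(a,A\cap(a,e),e),\quad v_3=(s,A\cap(s,b),b),\quad v_4=(s,A\cap(s,e),e).$$

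In each child, the middle set has at most $2|A|/3$ elements. Starting from $(0,[N],N+1)$, we obtain a four-ary tree of height $H\le1+\log_{3/2}N$. Each leaf has a single feasible set.

**Lemma 7.** *Let $D_v=V_{v_2}+V_{v_3}-V_{v_4}-V_{v_1}$. Then*

$$V_v=V_{v_1}+\min\{0,D_v\}.$$

*If $D_v<0$, then $M_{v_2}\cap M_{v_3}$ is optimal for $v$.*

*Proof.* The intersection $M_{v_2}\cap M_{v_3}$ is feasible for $v$, and the union is feasible for $v_4$. Therefore

$$V_v+V_{v_4}\le\Phi(M_{v_2}\cap M_{v_3})+\Phi(M_{v_2}\cup M_{v_3})\le V_{v_2}+V_{v_3}. \tag{5}$$

Also $V_v\le V_{v_1}$, with equality if some minimizer of $v$ avoids $Y$. In that case, (5) gives $D_v\ge0$, and the lemma holds.

Otherwise, take a minimizer $S$ of $v$ and an element $x\in S\cap Y$. The set $S\cap M_{v_4}$ is feasible for $v$, and $U=S\cup M_{v_4}$ is feasible for $v_4$. By submodularity, $U$ is optimal for $v_4$.

Now $x\in S\cap U$. The set $S_{\le x}\cup U_{\ge x}$ is feasible for $v_2$, and $U_{\le x}\cup S_{\ge x}$ is feasible for $v_3$. Property 3 gives $V_{v_2}+V_{v_3}\le V_v+V_{v_4}$. So equality holds throughout (5), and both claims follow. ∎

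### 6.2 Counting the crossings

By Lemma 7, $D_v<0$ holds exactly when every minimizer of $v$ meets $Y$. For fixed $\lambda$, the set of such $\bar\gamma$ is open, and it is upward closed by monotonicity. It contains all large values and no very negative ones. So each internal node has a finite *threshold* $\tau_v(\lambda)$ with

$$D_v<0\iff\bar\gamma>\tau_v(\lambda).$$

At a point $(\bar\gamma,\lambda)$, put $\sigma_v=\operatorname{sign}(\bar\gamma-\tau_v(\lambda))$. Below, "descendant" means a proper descendant that is not a leaf.

**Lemma 8.** *We have $M_v=M_{v_1}$ if $\sigma_v<0$, and $M_v=M_{v_2}\cap M_{v_3}$ otherwise. Moreover, the signs at the descendants of $v$ determine a polynomial $R_v$ of degree at most $q$ and an integer $c_v$ such that*

$$
\sigma_v=\begin{cases}+1&\text{if }R_v(\lambda)-c_v\bar\gamma<0,\\ 0&\text{if }R_v(\lambda)-c_v\bar\gamma=0\text{ and }c_v>0,\\ -1&\text{otherwise.}\end{cases}
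$$

*Proof.* Increase $\bar\gamma$ slightly, so that the sets $M_v,M_{v_1},\dots,M_{v_4}$ become the unique minimizers. At the new point, $D_v<0$ holds exactly when $\sigma_v\ge0$ at the original point. The first statement now follows from Lemma 7.

By induction on the tree, the signs at the descendants determine $M_{v_1},\dots,M_{v_4}$. Substituting these sets in $D_v$ gives an expression $R_v(\lambda)-c_v\bar\gamma$. It is valid at the given point and after a small increase of $\bar\gamma$. Finally, $\sigma_v=0$ means that $D_v$ is nonnegative at the point and negative after the increase. This gives the formula. ∎

Define the *rank* of a node as $H$ minus its depth, so that internal nodes have rank at least $1$. Let $Q=10(2q+1)$. Intervals may be single points.

**Lemma 9.** *Let $v,v'$ be internal nodes of ranks $j,j'$. Then $J$ can be divided into at most $Q^{j+j'}$ intervals on each of which $\operatorname{sign}(\tau_v-\tau_{v'})$ is constant. Moreover, $\tau_v$ consists of at most $Q^{2j}$ polynomial pieces of degree at most $q$.*

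*Proof.* We use induction on $j+j'$, and assume $j\ge j'$ by symmetry. The idea is to walk along the graph of the threshold of smaller rank.

Every descendant $w$ of $v$ or $v'$ has rank $i<j$, and at most $2\cdot4^{j-i}$ of them have rank $i$. Apply the induction hypothesis to all pairs $(w,v')$. Since $Q\ge30$, the common refinement of these partitions has at most

$$1+\sum_{i=1}^{j-1}2\cdot4^{j-i}Q^{i+j'}\le Q^{j+j'}\Big(\frac1{Q^2}+\frac8{Q-4}\Big)\le10\,Q^{j+j'-1}$$

intervals. In the base case $j=1$, the sum is empty.

On each of these intervals, all the signs $\sigma_w$ are constant along the curve $\bar\gamma=\tau_{v'}(\lambda)$. Hence $R_v,c_v,R_{v'},c_{v'}$ are fixed along it. Since $\sigma_{v'}=0$ on this curve, Lemma 8 gives $\tau_{v'}=R_{v'}/c_{v'}$. By Lemma 8 again, $\operatorname{sign}(\tau_{v'}-\tau_v)$ is determined by the sign of $R_v-c_v\tau_{v'}$. This is a polynomial of degree at most $q$, so its sign is constant on each of at most $2q+1$ subintervals.

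The total is at most $10(2q+1)Q^{j+j'-1}=Q^{j+j'}$. The same argument with $v'=v$ proves the second statement. ∎

**Proof of Proposition 2.** Form an arrangement from the polynomials of all pieces of all thresholds, together with the lines $\lambda=\text{const}$ at the ends of these pieces. By Lemma 9, its size is $O(4^HQ^{2H})=N^{O(1)}$. All signs $\sigma_v$ are constant on each cell. By Lemma 8, so is the largest minimizer at the root.

We compute the thresholds from the bottom up. For a node $v$, form the arrangement of its descendants, and obtain $R_v$ and $c_v$ on each cell from Lemma 8. The graph of $\tau_v$ is the union, over the cells with $c_v>0$, of the part of the curve $\bar\gamma=R_v/c_v$ that lies in the cell. Merge consecutive pieces that lie on one polynomial. By Lemma 9, only $O(Q^{2H})$ pieces remain. So each of the $O(4^H)$ nodes takes $N^{O(1)}$ operations. ∎

### 6.3 Handling changes of sign

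When both positive and negative times occur, $E_\lambda$ need not be submodular. We reduce to ranges in which only one kind occurs. Fix a basic interval $J$.

**Lemma 10.** *Consider a range with no negative time, in which each end is either unpinned or pinned at a nonnegative value, $0$ or $\ell_t$. Its least energy, as a function of the pattern on its unpinned free times, is a chain function on $J$. The symmetric statement holds for ranges with no positive time.*

*Proof.* Property 1 is Lemma 2. Property 3 holds because a zero at $x$ separates the times before $x$ from those after it.

For property 2, take minimizers $\theta,\theta'$ for patterns $S,S'$. Since $u\ge0$, we may replace them by their positive parts. Then $\min(\theta,\theta')$ is feasible and vanishes on $S\cup S'$, while $\max(\theta,\theta')$ is feasible and vanishes on $S\cap S'$. Convexity of $|\cdot|^q$ gives, term by term,

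$$E(\min(\theta,\theta'))+E(\max(\theta,\theta'))\le E(\theta)+E(\theta').\qquad∎$$

List the positive and negative times in order, and divide this list into maximal runs of one sign. In each positive run, choose an *anchor* with the largest $\ell_t$. In each negative run, choose an anchor with the smallest $u_t$. These choices can be kept fixed on $J$.

**Lemma 11.** *For every pattern $S$, the value $E_\lambda(S)$ is unchanged if positive anchors are pinned at their lower bounds and negative anchors at their upper bounds.*

*Proof.* Let $r$ be a positive anchor, and let $I$ be the largest range around $r$ with no negative time. Given a minimizer $\theta$, replace $\theta_t$ by $\min\{\theta_t,\ell_r\}$ on $I$. This preserves feasibility and zeros, and it makes $\theta_r=\ell_r$. The truncation is 1-Lipschitz and fixes the negative values adjacent to $I$, so the energy does not increase. No other anchor lies in $I$. Repeat this for every anchor, symmetrically for the negative ones. ∎

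**Proof of Theorem 2.** Let $q\ge1$ and fix a basic interval. If all times are free, then $\theta=0$ is optimal. Otherwise, Lemma 11 splits (Pen) at the anchors into independent stretches. The first and last stretches are covered by Lemma 10 and Proposition 2.

Consider a stretch from a positive anchor $r$ to the next anchor $r'$, which is negative. The opposite case is symmetric. In this stretch, all positive times precede all negative times. Let $t^*$ be the last positive time. For a pattern $S\subseteq(r,r')$, put

$$a=\max\{t\in S\cup\{r\}:t\le t^*\},\qquad b=\min\{t\in S\cup\{r'\}:t>t^*\}.$$

For each of the $O(T^2)$ choices of $(a,b)$, the problem splits into three parts:

- the range $[r,a]$, which has no negative time;
- the range $[a,b]$, which has no interior pin;
- the range $[b,r']$, which has no positive time.

The first and third parts are covered by Lemma 10 and Proposition 2. The energy of the second is a polynomial, by Lemma 2.

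Take the union of the arrangements of all these chain problems. On each cell, every choice of $(a,b)$ yields a fixed pattern whose objective has the form $R(\lambda)-c\bar\gamma$. Two such objectives are either identical, or agree on one curve, or agree on at most $q$ lines $\lambda=\text{const}$. Add these curves and lines for every cell and every pair of choices. The arrangement still has polynomial size, and one pattern is optimal for the stretch on each of its cells.

Now take the union over the $O(T)$ stretches and the $O(T^4)$ basic intervals, including the lines at the ends of those intervals. On each cell, one pattern is optimal, and Lemma 2 supplies a solution that is affine in $\lambda$. Every step takes polynomially many operations.

For $q=0$, each $E_\lambda(S)$ is constant on a basic interval. It therefore suffices to compute the path in $\bar\gamma$ once per basic interval, using the algorithm of [1]. ∎

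## 7. Conclusion

For fixed $\lambda$, the constrained and penalized forms of ProxGL are solved by the same dynamic program. They behave differently once $\lambda$ varies. For every fixed integer $q\ge2$, the penalized path remains polynomial in both parameters, while a single sparsity level can require $T^{\Omega(\log\log T)}$ supports.

Two questions remain open. The first is to close the gap between $T^{\Omega(\log\log T)}$ and $T^{O(\log T)}$ for (Card). Our construction stops at the former because forcing one valley in each of $L$ layers takes $2^{\Theta(L)}$ time steps. The second is to obtain a practical exponent in Theorem 2 and to extend it to noninteger $q$.

## References

1. S. Fattahi and A. Gómez. Solution path of time-varying Markov random fields with discrete regularization. arXiv:2307.13750, 2023.
2. P. L. Davies and A. Kovac. Local extremes, runs, strings and multiresolution. *Annals of Statistics* 29, 2001.
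3. S. Fattahi and A. Gómez. Scalable inference of sparsely-changing Markov random fields with strong statistical guarantees. arXiv:2102.03585, 2021.
4. P. Liu, S. Fattahi, A. Gómez and S. Küçükyavuz. A graph-based decomposition method for convex quadratic optimization with indicators. arXiv:2110.12547, 2021.
5. A. Bhathena, S. Fattahi, A. Gómez and S. Küçükyavuz. A parametric approach for solving convex quadratic optimization with indicators over trees. arXiv:2404.08178, 2024.
6. A. Bhathena, S. Fattahi, A. Gómez and S. Küçükyavuz. Solving convex quadratic optimization with indicators over structured graphs. arXiv:2603.02103, 2026.
7. V. Ravikumar et al. Efficient inference of dynamic gene regulatory networks using discrete penalty. arXiv:2507.23106, 2025.
8. J. Mairal and B. Yu. Complexity analysis of the lasso regularization path. *ICML*, 2012.
9. B. Gärtner, M. Jaggi and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry* 3, 2012.
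10. C. Soussen, J. Idier, J. Duan and D. Brie. Homotopy based algorithms for $\ell_0$-regularized least-squares. arXiv:1406.4802, 2014.
11. D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley, 1980.
12. P. J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.
13. K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences* 63, 2001.
14. K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. *FOCS*, 2019. arXiv:1811.05115.
15. A. Atamtürk and A. Gómez. Strong formulations for quadratic optimization with M-matrices and indicator variables. *Mathematical Programming* 170, 2018.
16. S. Han, A. Gómez and J.-S. Pang. On polynomial-time solvability of combinatorial Markov random fields. arXiv:2209.13161, 2022.
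17. D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research* 26, 1978.
18. R. P. Brent. The parallel evaluation of general arithmetic expressions. *Journal of the ACM* 21, 1974.
19. A. G. Khovanskii. *Fewnomials*. American Mathematical Society, 1991.
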